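\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}

\begin{document}

\title{The solution curve of the multilinear Pagerank\\ always reaches $\alpha=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilinear Pagerank equation $x=\alpha Rx^{\otimes m}+(1-\alpha)v$ in $\R^n$ can be solved by following a curve of stochastic solutions that starts at $\alpha=0$. Bucci and Poloni proved that this curve reaches $\alpha=1$ if a certain Jacobian is surjective at every solution, and conjectured that it always is. We remove the hypothesis: for all stochastic $R$ and $v$ there is a real analytic path of stochastic solutions from $\alpha=0$ to $\alpha=1$, and its image is unique. The path meets each level $\alpha\in(0,1)$ at most $m^{n-1}$ times for odd $m$, and at most $m^{n-1}-1$ times for even $m$. These bounds are attained for all $m,n\geq2$. The conjecture itself is false for every $(m,n)\neq(2,2)$, even with $v>0$ and $\alpha<1$. In fact, if $n$ is allowed to grow, the zero set of every polynomial homotopy that starts from the identity and points outward at infinity is isomorphic, after a change of parameter, to the solution set of a problem with uniform $v$.
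\end{abstract}

\section{Introduction}

Fix integers $m,n\geq2$. Write $e$ for the vector of ones and $x^{\otimes m}$ for the $m$th Kronecker power of $x$, and call a vector or a matrix \emph{stochastic} if it is nonnegative with unit column sums. Given stochastic $R\in\R^{n\times n^m}$ and $v\in\R^n$, the \emph{multilinear Pagerank problem} of Gleich, Lim and Yu~\cite{GLY} asks for a stochastic $x$ such that
\begin{equation}\label{mlpr}
H(x,\alpha):=\alpha Rx^{\otimes m}+(1-\alpha)v-x=0 .
\end{equation}
We denote by $\Sol$ the set of all such pairs $(x,\alpha)$ with $0\leq\alpha\leq1$, and by $\Sol_I$ its part with $\alpha\in I$.

The solution is unique for $\alpha\leq\frac1m$. Beyond this value it need not be, and a branch of solutions can fold back, which defeats methods that only increase $\alpha$~\cite{MP}. For this reason Bucci and Poloni~\cite{BP} follow $\Sol$ as a curve in $\R^{n+1}$. Their main theorem~\cite[Theorem~6]{BP}, whose proof uses $v>0$, says that $\Sol_{[0,1/m]}$ is a smooth curve and that, \emph{if the Jacobian of $H$ is surjective at every point of $\Sol$}, then $\Sol$ is a union of smooth curves and the one through $(v,0)$ reaches $\alpha=1$. They conjecture that the hypothesis is always satisfied. Later work such as~\cite{KP} studies the accuracy and stability of solutions; we know of none that settles this question.

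In this paper we prove that the curve reaches $\alpha=1$ with no hypothesis at all. For all stochastic $R$ and $v$, zero entries included, $\Sol$ contains a real analytic path from $(v,0)$ to the hyperplane $\alpha=1$, and its image is unique (Theorem~\ref{thm:curve}). We also determine exactly how often this path can cross a level $\alpha=a\in(0,1)$. For all $m,n\geq2$, the maximum is
\begin{equation}\label{kappa}
\kappa(m,n)=\begin{cases}m^{n-1}&\text{if $m$ is odd},\\ m^{n-1}-1&\text{if $m$ is even},\end{cases}
\end{equation}
and it is attained by problems that satisfy the hypothesis of~\cite{BP} (Theorem~\ref{thm:sharp}).

These results cannot be obtained by proving the conjecture. Even when restricted to $v>0$ and $\alpha<1$, it holds only for $m=n=2$ (Theorem~\ref{thm:conj}). Moreover, for each fixed $m$ and with $n$ unrestricted, problems with uniform $v$ reproduce the zero set of any polynomial homotopy that starts from the identity and points outward at infinity (Theorem~\ref{thm:univ}). Thus $\Sol$ can have any dimension, and the path can be forced through a cusp.

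Several earlier ideas enter our arguments. A connected set of solutions joining $\alpha=0$ to $\alpha=1$ is provided by Browder's theorem~\cite{Bro}. Smooth paths for generic data go back to Chow, Mallet-Paret and Yorke~\cite{CMY}; Kuo, Lin and Liu~\cite{KLL} obtain them for Z-eigenpairs of nonnegative tensors. The idea of continuing a branch analytically through its singular points is due to Dancer~\cite{Dan}, see also~\cite{BT,CWW}, and the existence part of Theorem~\ref{thm:curve} is an algebraic instance of it. Working with algebraic curves lets us include the endpoint $\alpha=1$ and gives the counts. For $m=2$, the B\'ezout bound $2^{n-1}$ on isolated fixed points is in Lyubich~\cite{Lyu}; the point of Theorem~\ref{thm:sharp} is that a single arc can pass through $\kappa(m,n)$ solutions. Finally, Li and Zhang~\cite{LZ} give higher-order Markov chains with whole faces of stationary vectors, and Theorem~\ref{thm:univ} is in the spirit of Datta's universality theorem for Nash equilibria~\cite{Dat}.

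Section~\ref{sec:structure} collects the facts that we need about solutions, and Section~\ref{sec:curve} contains the main theorem. Section~\ref{sec:turning} shows that the bound on crossings is sharp. Section~\ref{sec:singular} deals with the conjecture and with singular points, and Section~\ref{sec:conclusions} concludes.

\section{Structure of solutions}\label{sec:structure}

As in~\cite{BP}, let $\Delta_c=\{x\in\R^n: e^Tx=c\}$, and let $P_x$ be the Jacobian matrix of $x\mapsto Rx^{\otimes m}$. Since $e^TRx^{\otimes m}=(e^Tx)^m$, the map $H$ sends $\Delta_1\times\R$ to $\Delta_0$, and $P_x$ preserves $\Delta_0$ for $x\in\Delta_1$. A point of $\Sol$ is \emph{regular} if
\[
J_H[x,\alpha]=\begin{bmatrix}\alpha P_x-I& Rx^{\otimes m}-v\end{bmatrix}:\Delta_0\times\R\to\Delta_0
\]
is surjective, or equivalently has a one-dimensional kernel. Otherwise it is \emph{singular}. The conjecture of~\cite{BP} states that there are no singular points.

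For $v>0$ and $\alpha<1$, stochastic solutions are positive~\cite[Theorem~4]{BP}. We need a version that allows zeros in $v$. Let $E$ be the smallest set of indices that contains the support of $v$ and is \emph{closed}, in the sense that $i\in E$ whenever $R_{i,(j_1,\dots,j_m)}>0$ for some $j_1,\dots,j_m\in E$.

\begin{lemma}\label{lem:support}
Let $0<\alpha<1$.
\begin{enumerate}
\item Some stochastic solution of~\eqref{mlpr} vanishes outside $E$.
\item Every stochastic solution of~\eqref{mlpr} is positive on $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $x\mapsto\alpha Rx^{\otimes m}+(1-\alpha)v$ preserves the simplex of stochastic vectors supported in $E$, so Brouwer's theorem gives the first point. By~\eqref{mlpr}, the support of a stochastic solution is closed and contains that of $v$, which gives the second.
\end{proof}

\section{The curve of solutions}\label{sec:curve}

We use two classical facts on algebraic curves.

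First, the projective closure of an irreducible complex affine curve $C$ has a \emph{normalization} $\nu$, defined on a compact connected Riemann surface $\widetilde C$. The coordinates of $C$ are meromorphic on $\widetilde C$, the map $\nu$ is biholomorphic over the smooth points of $C$, and every nonconstant holomorphic map from a plane domain to $C$ lifts to $\widetilde C$. If $C$ is invariant under complex conjugation, then conjugation lifts to an antiholomorphic involution of $\widetilde C$, whose fixed points form finitely many disjoint real analytic circles (see e.g.~\cite{GH}).

Second, by B\'ezout's inequality~\cite[Section~12.3]{Ful}, each irreducible component of the zero set of $s$ polynomials of degree at most $m$ has degree at most $m^s$. If such a component is a curve $C$, a polynomial of degree $j$ that does not vanish identically on $C$ has at most $j\deg C$ zeros on $\widetilde C$, counted with multiplicity.

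A map on a closed interval is called real analytic if it extends analytically to a neighbourhood. Its derivative is allowed to vanish.

\begin{thm}\label{thm:curve}
For all stochastic $R$ and $v$ there is a real analytic map $\gamma:[0,1]\to\Sol$, $\gamma(t)=(x(t),\alpha(t))$, with the following properties.
\begin{enumerate}
\item $\gamma(0)=(v,0)$, $\alpha(1)=1$, and $0<\alpha(t)<1$ for $0<t<1$.
\item Let $\xi:[0,1]\to\Sol$ be real analytic, with $\xi(0)=(v,0)$ and $\xi([0,1))\subset\Sol_{[0,1)}$. Then $\xi=\gamma\circ\psi$ for a continuous $\psi:[0,1]\to[0,1]$. In particular, point~1 determines the image and the endpoint of $\gamma$.
\item For each $a\in(0,1)$, the number of solutions of $\alpha(t)=a$, counted with multiplicity, is odd and at most $\kappa(m,n)$.
\item For all but at most $(n-1)(m-1)m^{n-1}$ values of $t$, the point $\gamma(t)$ is regular, it is visited only once, and $\alpha'(t)\neq0$.
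\end{enumerate}
\end{thm}

\begin{proof}
Let $V$ be the set of complex solutions of $H(x,\alpha)=0$, $e^Tx=1$. At $(v,0)$ we have $\partial H/\partial x=-I$, so near this point $V$ is the graph of a holomorphic function of $\alpha$. Hence $(v,0)$ lies on exactly one irreducible component $C$ of $V$. This component is a curve, smooth at $(v,0)$, and by uniqueness it is invariant under conjugation.

The only point of $\widetilde C$ above $(v,0)$ is fixed by the involution, so it lies on one of the fixed circles, say $\Gamma$. Starting from this point, run through $\Gamma$ with a real analytic parametrization of nonzero velocity and minimal period $\omega$. Composing with $\nu$ gives a periodic map $\gamma(t)=(x(t),\alpha(t))$, whose entries are real meromorphic functions of $t\in\R$. We have $\alpha'(0)\neq0$, and we choose the orientation so that $\alpha'(0)>0$. The four points now follow in turn.
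\begin{enumerate}
\item The solution given by Lemma~\ref{lem:support} satisfies $\|x-v\|_1\leq2\alpha$, so for small $\alpha>0$ it lies on the graph above. Therefore, for small $t>0$, the entry $x_i(t)$ is positive if $i\in E$ and zero if $i\notin E$. The latter entries then vanish identically.

Let $(0,t_*)$ be the largest interval on which $\gamma$ has no poles, $0<\alpha(t)<1$, and $x_i(t)>0$ for all $i\in E$. Since $\alpha(t)<0$ just before $t=\omega$, we have $t_*<\omega$. On $(0,t_*)$ the map $\gamma$ takes values in the compact set $\Sol$, so $t_*$ is not a pole and $\gamma(t_*)\in\Sol$.

If $0<\alpha(t_*)<1$, then $x(t_*)$ is positive on $E$ by Lemma~\ref{lem:support}, and the interval is not maximal. If $\alpha(t_*)=0$, then $\gamma(t_*)=(v,0)$. This point has only one preimage in $\widetilde C$, which contradicts $0<t_*<\omega$. Hence $\alpha(t_*)=1$, and we rescale $t$ so that $t_*=1$.

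\item We may assume that $\xi$ is not constant. Extend it holomorphically to a connected complex neighbourhood of $[0,1]$. Near $0$ it takes values in $C$, so by the identity theorem it does so everywhere, and it lifts to $\widetilde C$. For all but finitely many $s\in[0,1]$, the point $\xi(s)$ is a real smooth point of $C$, so its preimage is fixed by the involution. By continuity, the lift maps $[0,1]$ into $\Gamma$.

Thus $\xi=\gamma\circ\psi$ with $\psi:[0,1]\to\R$ continuous and $\psi(0)=0$. Since $\alpha(t)<0$ for small $t<0$, we have $\psi\geq0$. Since $\psi(s)\neq1$ for $s<1$, we have $\psi\leq1$. If $\xi$ reaches $\alpha=1$, then $\psi(1)=1$, so $\xi$ and $\gamma$ have the same image and endpoint.

\item With the coordinate $\zeta=1/\alpha$, equation~\eqref{mlpr} becomes
\[
Rx^{\otimes m}-v=\zeta(x-v).
\]
On the hyperplane $e^Tx=1$, this amounts to $n-1$ equations of degree at most $m$ in $(x,\zeta)$. So $C$ is birational to a component $C'$ of their zero set, with $\deg C'\leq m^{n-1}$ and with the same normalization. The polynomial $\zeta-1/a$ has at most $m^{n-1}$ zeros on $\widetilde C$, and hence $\alpha(t)-a$ has at most $m^{n-1}$ zeros in $[0,1]$, with multiplicity. Their number is odd because $\alpha(0)<a<\alpha(1)$, and $\kappa(m,n)$ is the largest odd integer not exceeding $m^{n-1}$.

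\item The determinant of $P_x-\zeta I$ on $\Delta_0$ is a polynomial in $(x,\zeta)$ of degree at most $(n-1)(m-1)$. It is nonzero on $C'$ where $\alpha$ is small and $x$ is close to $v$. So it vanishes for at most $(n-1)(m-1)m^{n-1}$ values of $t\in(0,1]$. For every other $t\in[0,1]$, the matrix $\alpha P_x-I$ is invertible on $\Delta_0$. Then $\gamma(t)$ is regular, and near it $V$ is a graph over $\alpha$. It follows that $\gamma(t)$ has a single preimage in $\widetilde C$, at which $\alpha$ is a local coordinate.\qedhere
\end{enumerate}
\end{proof}

We call $\gamma$ the \emph{principal curve}. It contains $\Sol_{[0,1/m]}$, by uniqueness of the solution in this range~\cite[Theorem~3]{BP}. When there are no singular points, it is the curve of~\cite{BP} up to its first arrival at $\alpha=1$. In all cases it has finite length and a well-defined endpoint, even if the solutions at $\alpha=1$ are not isolated.

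\section{Turning points}\label{sec:turning}

A \emph{turning point} is an interior local extremum of $\alpha(t)$. To produce many of them, we first realize a convenient family of equations as Pagerank problems. Throughout this section, $N=n-1$.

\begin{lemma}\label{lem:realize}
Let $w_1,\dots,w_N>0$. Let $\ell_1,\dots,\ell_N$ be real polynomials of degree $m-1$ in $y\in\R^N$, in each of which every monomial of degree $m-1$ has a negative coefficient. Then there are stochastic $R\in\R^{n\times n^m}$ and $v>0$, a number $\rho>0$, and an affine bijection $y\mapsto x(y)$ from $\R^N$ to $\Delta_1$ with $x(0)=v$, such that
\[
(y,\lambda)\mapsto\Bigl(x(y),\frac1{1+\rho\lambda}\Bigr)
\]
maps the solutions of
\begin{equation}\label{model}
\frac{w_k}{y_k}+\ell_k(y)=\lambda\quad(k=1,\dots,N),\qquad y>0,\quad\lambda\geq0,
\end{equation}
bijectively onto $\Sol_{(0,1]}$. Regular points correspond to the solutions at which the Jacobian of~\eqref{model} has rank $N$.
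\end{lemma}

\begin{proof}
Set $Q_k(y)=w_k+y_k\ell_k(y)$, so that the equations read $Q(y)=\lambda y$. Every monomial of degree $m$ has a negative coefficient in $e^TQ$. Consider the simplex
\[
\Sigma=\{y: y_k\geq-\delta\text{ for all }k,\ e^Ty\leq L\},
\]
with barycentric coordinates $x_k=(y_k+\delta)/(L+N\delta)$ for $k\leq N$ and $x_n=1-\sum_{k\leq N}x_k$. For $k\leq N$, let $\widehat Q_k(x)$ be the form of degree $m$ that equals $Q_k(y)/(L+N\delta)$ on $\Delta_1$. Set $\widehat Q_n=-\sum_{k\leq N}\widehat Q_k$.

We claim that, for $L$ large and then $\delta>0$ small, every monomial of degree $m$ not involving $x_i$ has a positive coefficient in $\widehat Q_i$. By continuity it suffices to check this for $\delta=0$. For $k\leq N$, the restriction of $\widehat Q_k$ to $x_k=0$ is $w_k(e^Tx)^m/L$. The restriction of $\widehat Q_n$ to $x_n=0$ is $-L^{m-1}$ times the part of degree $m$ of $e^TQ$, plus a form with coefficients $O(L^{m-2})$. This proves the claim.

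For small $\rho>0$, the forms $x_i(e^Tx)^{m-1}+\rho\widehat Q_i(x)$ therefore have positive coefficients, and their sum is $(e^Tx)^m$. Dividing each coefficient equally among the columns that correspond to its monomial, we write these forms as the entries of $Rx^{\otimes m}$ with $R$ stochastic. Let $v=x(0)$, which is positive. On $\Delta_1$ we get $H=\alpha\rho\widehat Q(x)-(1-\alpha)(x-v)$. The first $N$ entries of this vector are
\[
\frac{\alpha\rho}{L+N\delta}\bigl(Q(y)-\lambda y\bigr),\qquad\lambda=\frac{1-\alpha}{\alpha\rho}.
\]

It remains to match the domains. For $L$ large, $e^TQ(y)<0$ whenever $y\geq0$ and $e^Ty\geq L$, so all solutions of~\eqref{model} lie in $\Sigma$. For $\delta$ small, $Q_k>0$ at the points of $\Sigma$ with $y_k\leq0$, so all solutions of $Q(y)=\lambda y$ in $\Sigma$ with $\lambda\geq0$ are positive.
\end{proof}

The oscillations will come from composing folding maps, as in the usual count for iterates of the tent map. Say that a function \emph{alternates $K$ times} if it is alternately positive and negative, or vice versa, at some points $t_0<\dots<t_K$. Suppose that $F$ does so, and let $\phi$ be continuous on $[s_0,s_m]$, where $s_0<\dots<s_m$ and
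\begin{equation}\label{sweep}
\phi(s_j)\leq t_0\ \text{ for even }j,\qquad\phi(s_j)\geq t_K\ \text{ for odd }j.
\end{equation}
On each $[s_j,s_{j+1}]$, the function $\phi$ visits $t_0,\dots,t_K$ in direct or reverse order. Hence $F\circ\phi$ alternates $mK$ times in $[s_0,s_m]$, beginning with the sign of $F(t_0)$.

\begin{thm}\label{thm:sharp}
For all $m,n\geq2$ there are stochastic $R$ and $v>0$, and $a\in(0,1)$, such that all points of $\Sol$ are regular and the principal curve passes through $\kappa(m,n)$ distinct solutions with $\alpha=a$. In particular, it has at least $\kappa(m,n)-1$ turning points.
\end{thm}

\begin{proof}
Take polynomials $p_k(t)=p_k(0)+tg_k(t)$ of degree $m$ with $p_k(0)>0$, for $k<N$. Given $w_N$ and $\ell_N$, define the other data in~\eqref{model} by
\[
w_k=p_k(0)w_{k+1},\qquad\ell_k(y)=\ell_{k+1}(y)+w_{k+1}g_k(y_k).
\]
Subtracting consecutive equations turns~\eqref{model} into
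\begin{equation}\label{tower}
\frac1{y_{k+1}}=\frac{p_k(y_k)}{y_k}\quad(k<N),\qquad\lambda=\frac{w_N}{y_N}+\ell_N(y).
\end{equation}
The Jacobian with respect to $(y_2,\dots,y_N,\lambda)$ is triangular with nonzero diagonal. So, whenever Lemma~\ref{lem:realize} applies, all points of $\Sol_{(0,1]}$ are regular, as is $(v,0)$.

Setting $y_1=t$ in~\eqref{tower} defines rational functions $y(t)$ and $\lambda(t)$. At $t=0$, each $y_k$ has a simple zero and $\lambda$ has a simple pole. Suppose that $y(t)$ and $\lambda(t)$ are finite and positive on $(0,t_*]$. Then $t\mapsto(x(y(t)),1/(1+\rho\lambda(t)))$ is an injective real analytic path on $[0,t_*]$, which starts at $(v,0)$ and stays in $\Sol_{[0,1)}$. By Theorem~\ref{thm:curve}, it lies on the principal curve. It is thus enough to arrange, in addition, that the coefficient condition of Lemma~\ref{lem:realize} holds and that $\lambda(t)-\Lambda$ alternates $\kappa(m,n)$ times in $(0,t_*]$ for some $\Lambda>0$.

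\emph{Odd $m$.} Write $m=2h+1$, fix $\frac12<r_1<\dots<r_h<1$, and set
\[
p(t)=t+B(1-t)\prod_{j=1}^h(t-r_j)^2=p(0)+tg(t),\qquad\phi(t)=\frac t{p(t)},
\]
with $B>0$. Then $\phi$ maps $(0,1]$ into itself and equals $1$ at $r_1,\dots,r_h,1$. For $B$ large, $\phi<\frac12$ at $t=\frac12$ and at the midpoints between consecutive terms of this list. So~\eqref{sweep} holds, with all $s_j$ in $[\frac12,1]$, for any $\frac12\leq t_0<t_K\leq1$. Starting from the function $t-\frac34$, we find that $\phi^{\circ N}-\frac34$ alternates $m^N$ times in $[\frac12,1]$, where $\phi^{\circ N}$ is the $N$th iterate.

Choose all $p_k=p$, and
\[
w_N=p(0),\qquad\ell_N(y)=g(y_N)-\eta(e^Ty)^{m-1},\qquad\eta>0.
\]
Since $g$ has leading coefficient $-B$, the coefficient condition holds. On $(0,1]$ we have $y(t)\in(0,1]^N$ and
\[
\lambda(t)=\frac1{\phi^{\circ N}(t)}-\eta(e^Ty(t))^{m-1}.
\]
For small $\eta$, this is positive on $(0,1]$, and $\lambda-\frac43$ alternates $m^N$ times.

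\emph{Even $m$.} Let $c(t)=1+\prod_{j=1}^{m-1}(t/j-1)$. This polynomial has a positive leading coefficient, $c(0)=0$, and $c(j+\frac12)-1$ has sign $(-1)^{j+1}$ for $0\leq j\leq m-1$. We show by induction on $N$ that there are $p_1,\dots,p_{N-1}$, positive on $[0,\infty)$, and $L_1,\dots,L_N>0$, such that
\[
F(t)=\sum_{k=1}^Nc\bigl(y_k(t)/L_k\bigr)-1
\]
alternates $K=m^N-1$ times in $(0,\infty)$, beginning with a negative value. Note that $F(0)=-1$. For $N=1$, take $L_1=1$.

For the inductive step, let $t_0<\dots<t_K$ be the points of alternation. Put a new variable in front of the others, with polynomial
\[
p(t)=\frac t{t_K}+B\prod_{j=1}^{m/2}(t-j)^2,\qquad\phi(t)=\frac t{p(t)}.
\]
For $B$ large, \eqref{sweep} holds with $s_j=(j+1)/2$. So $F\circ\phi$ alternates $mK$ times, and since $mK$ is even, it begins and ends with a negative value. The new function is $F(\phi(t))+c(t/L)$. As $L\to\infty$, its second term tends to zero at the $mK+1$ points just found. At the further points $t=L(j+\frac12)$, $1\leq j\leq m-1$, we have $\phi(t)\to0$, so the new function tends to $c(j+\frac12)-1$. For large $L$ it therefore alternates $mK+m-1=m^{N+1}-1$ times. This completes the induction.

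Now let $t_*=t_K$, take $\Lambda>\max_{[0,t_*]}F$, and set
\[
\ell_N(y)=\Lambda+1-\sum_{k=1}^Nc(y_k/L_k)-\eta(e^Ty)^{m-1},\qquad\eta>0.
\]
Then $\Lambda>0$, the polynomial $\ell_N$ satisfies the coefficient condition, and
\[
\lambda(t)-\Lambda=-F(t)+\frac{w_N}{y_N(t)}-\eta(e^Ty(t))^{m-1}.
\]
Choose $\eta$ small and then $w_N>0$ small. Then $\lambda>0$ on $(0,t_*]$, and $\lambda-\Lambda$ alternates at $t_0,\dots,t_K$. The coefficients of $\ell_k-\ell_N$ are $O(w_N)$, so all $\ell_k$ satisfy the coefficient condition.

In both cases, a turning point lies between any two consecutive passages through the level $a=1/(1+\rho\Lambda)$.
\end{proof}

\section{Singular points}\label{sec:singular}

At $\alpha=1$ the conjecture fails for a trivial reason: if $Rx^{\otimes m}=(e^Tx)^{m-1}x$, then $(v,1)$ is singular for every $v$. The question of interest concerns $\alpha<1$ and $v>0$.

\subsection{The conjecture}

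The first point below is the standard argument of~\cite{CMY}, included for comparison.

\begin{thm}\label{thm:conj}
The following statements hold.
\begin{enumerate}
\item For each $R$ and almost every stochastic $v$, all points of $\Sol_{[0,1)}$ are regular.
\item If $m=n=2$ and $v>0$, all points of $\Sol_{[0,1)}$ are regular.
\item For every $(m,n)\neq(2,2)$ there are $R$ and $v>0$ whose principal curve contains a singular point with $\alpha<1$.
\end{enumerate}
\end{thm}

\begin{proof}
\begin{enumerate}
\item Define $h:\Delta_1\times(-\infty,1)\to\Delta_1$ by $h(x,\alpha)=(x-\alpha Rx^{\otimes m})/(1-\alpha)$. Since $H=(1-\alpha)(v-h)$, a singular point makes $v$ a critical value of $h$. Sard's theorem applies.

\item Write $x=(u,1-u)$, and let $r(u)$ be the first entry of $Rx^{\otimes2}$. At a singular point, $r(u)=v_1$ and $\alpha r'(u)=1$. The first equality and~\eqref{mlpr} give $u=v_1\in(0,1)$. So $r(u)-u$ has a zero with positive slope at $v_1$. As $r(0)\geq0$ and $r(1)\leq1$, it has further zeros in $[0,v_1)$ and in $(v_1,1]$. This is impossible for a nonzero polynomial of degree at most two.

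\item If $Rv^{\otimes m}=v$, the principal curve is $t\mapsto(v,t)$, and $\partial H/\partial\alpha=0$ along it. If moreover $P_v$ has a real eigenvalue $\mu>1$ on $\Delta_0$, then $(v,1/\mu)$ is singular.

For $(m,n)=(3,2)$, take $v=e/2$ and the majority rule, for which the first entry of $Rx^{\otimes3}$ is $3u^2-2u^3$ at $x=(u,1-u)$. Here $\mu=\frac32$. For $(m,n)=(2,3)$, take $v=e/3$ and
\[
Rx^{\otimes2}=\bigl(x_1^2+2x_1x_3,\ \ x_2^2+2x_2x_3,\ \ x_3^2+2x_1x_2\bigr)^T,
\]
a symmetric form of the approximate majority rule of~\cite{AAE}. Then $Rv^{\otimes2}=v$, and $(1,-1,0)^T$ is an eigenvector of $P_v$ with $\mu=\frac43$.

To increase $m$, replace $R$ with $R\otimes e^T$, which defines the same map on $\Delta_1$. To increase $n$, let $D$ be the stochastic matrix that splits the last state into two equal halves, and $M$ the one that merges them, so that $MD=I$. Replacing $(R,v)$ with $(DRM^{\otimes m},Dv)$ preserves the fixed-point property and the eigenvalue $\mu$.\qedhere
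\end{enumerate}
\end{proof}

\subsection{Arbitrary homotopies}

We now show that far worse singularities occur, already for uniform $v$. We use P\'olya's theorem~\cite[Section~2.24]{HLP}: if a form is positive at all stochastic vectors $p$, then its product with $(e^Tp)^j$ has positive coefficients for all large $j$. Evaluating a polynomial in this way from independent samples is the idea behind Bernoulli factories~\cite{KO}. Here the samples are stored in the state, and a sign attached to each sample cancels the contribution of $v$.

\begin{thm}\label{thm:univ}
Let $G:\R^d\times\R\to\R^d$ be a polynomial map such that $G(z,0)=z$ and, for some $r>0$,
\[
z^TG(z,\theta)>0\qquad\text{whenever }\|z\|_2\geq r,\ 0\leq\theta\leq1.
\]
For every $m\geq2$ there are positive integers $n,k$, a stochastic $R\in\R^{n\times n^m}$ and a matrix $T\in\R^{d\times n}$ such that the following holds with $v=e/n$.
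\begin{enumerate}
\item For each $\alpha\in[0,1]$, the map $x\mapsto z=Tx$ is a bijection from the stochastic solutions of~\eqref{mlpr} onto the real zeros of $G(\cdot,\alpha^{2k})$. Its inverse is given by a polynomial in $(z,\alpha)$.
\item A point $(x,\alpha)\in\Sol_{(0,1]}$ is regular if and only if the Jacobian of $G$ at $(Tx,\alpha^{2k})$ has rank $d$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to treat $m=2$, since $R\otimes e^T$ defines the same map on $\Delta_1$ as $R$.

\emph{Step 1: reduction to a cube.} Write $G=z-\theta W(z,\theta)$ with $W$ polynomial. Choose $L>r$ such that $\|W\|_\infty<L$ for $\|z\|_2\leq r$ and $0\leq\theta\leq1$. At each point of $K=[-L,L]^d\times[0,1]$, we look for $B\in\R^{d\times d}$ such that
\begin{equation}\label{convex}
\|W-BG\|_\infty<L,\qquad I+\theta B\text{ has positive definite symmetric part}.
\end{equation}
If $\|z\|_2\leq r$, take $B=0$. If $\|z\|_2>r$ and $\theta=0$, then $G=z\neq0$, and we take any $B$ with $BG=W$. If $\|z\|_2>r$ and $\theta>0$, define $B$ by
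\[
I+\theta B=I-\frac{GG^T}{G^TG}+\frac{zz^T}{z^TG}.
\]
This matrix is positive definite because $z^TG>0$. It maps $G$ to $z$, so $BG=W$ again.

The conditions~\eqref{convex} are convex in $B$ and open in $(z,\theta,B)$. A partition of unity therefore gives a continuous solution $B(z,\theta)$ on $K$, and the Weierstrass theorem gives a polynomial one. Setting $\Psi=W-BG$ and $U=I+\theta B$, we obtain
\begin{equation}\label{UG}
z-\theta\Psi(z,\theta)=U(z,\theta)G(z,\theta).
\end{equation}
Here $U$ is invertible on $K$, the map $\Psi$ sends $K$ into $(-L,L)^d$, and all real zeros of $G$ with $0\leq\theta\leq1$ lie in $K$. After rescaling $z$, which only rescales $T$, we may assume $L=1$. For $u=(u_0,z)\in\R^{d+1}$, put $\Phi(u)=u_0\Psi(z,u_0^2)$. Then $\Phi$ maps the cube $[-1,1]^{d+1}$ into $(-1,1)^d$.

\emph{Step 2: the states.} A \emph{letter} is a triple $(i,s,f)$ with $0\leq i\leq d$ and $s,f\in\{\pm1\}$; we call $f$ its \emph{flag}. There are $b=4(d+1)$ letters. Define $\pi:\R^{d+1}\to\R^b$ by
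\[
\pi(u)_{(i,s,1)}=\frac{1+su_i}{2(d+1)},\qquad\pi(u)_{(i,s,-1)}=0.
\]
This map is affine and injective, $e^T\pi(u)=1$, and $\pi(u)$ is stochastic exactly when $u$ is in the cube. Let $\sigma$ be an affine left inverse of $\pi$, and let $\delta(p)$ be half the squared Euclidean distance from $p$ to the affine space $\pi(\R^{d+1})$. Then $\delta$ is a polynomial, with values in $[0,1]$ on stochastic vectors.

For large $j$, the polynomial $\widetilde\Phi=(1-\delta)^j\,\Phi\circ\sigma$ maps all stochastic vectors into $(-1,1)^d$. Indeed, $\Phi\circ\sigma$ already does so near the image of the cube, and on the remaining stochastic vectors $\delta$ is bounded away from zero. Also $\widetilde\Phi\circ\pi=\Phi$. Applying P\'olya's theorem to the homogenizations of $1\pm\widetilde\Phi_i$, we find $k\geq2$ and a matrix $A\in\R^{d\times b^k}$ with entries in $[-1,1]$ such that
\[
A\,\pi(u)^{\otimes k}=\Phi(u)\qquad\text{for all }u\in\R^{d+1}.
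\]

The states are the $n=b^k$ words of $k$ letters. For a word $w$, let $e_w$ be the corresponding unit vector, $f(w)$ the flag of its first letter, and $w^+$ the word obtained by setting this flag to $1$. Define $\widehat T\in\R^{(d+1)\times n}$ by
\[
\widehat Te_w=f(w)\,(1,Ae_{w^+}).
\]
Its columns lie in the cube. Let $q=e/b\in\R^b$, so that $v=q^{\otimes k}$. Since $\pi(u)$ is supported on letters with flag $1$, while $q$ gives the two flags equal weight,
\begin{equation}\label{flags}
\widehat T\pi(u)^{\otimes k}=(1,\Phi(u)),\qquad\widehat T(q\otimes y)=0\quad\text{for all }y\in\R^{b^{k-1}}.
\end{equation}

\emph{Step 3: the transitions.} Let $S\in\R^{b^{k-1}\times b^k}$ be the stochastic matrix that deletes the first letter of a word. Define the stochastic matrix $R$ by
\[
R(e_w\otimes e_{w'})=(Se_w)\otimes\pi(\widehat Te_{w'}).
\]
Write $M_ux=(Sx)\otimes\pi(u)$. As $\pi$ is affine, $Rx^{\otimes2}=M_ux$ for $x\in\Delta_1$ and $u=\widehat Tx$. We have $M_u^kx=(e^Tx)\pi(u)^{\otimes k}$, so $M_u$ is nilpotent on $\Delta_0$. Hence $\alpha M_u-I$ is invertible on $\Delta_0$ for all $\alpha$ and $u$. The vector
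\[
X(u,\alpha)=\alpha^k\pi(u)^{\otimes k}+(1-\alpha)\sum_{j=0}^{k-1}\alpha^j\,q^{\otimes(k-j)}\otimes\pi(u)^{\otimes j}
\]
lies in $\Delta_1$ and satisfies $X=\alpha M_uX+(1-\alpha)v$. Therefore
\begin{equation}\label{factor}
H(x,\alpha)=(\alpha M_u-I)\bigl(x-X(u,\alpha)\bigr)\qquad\text{for }x\in\Delta_1,\ u=\widehat Tx .
\end{equation}
Moreover, \eqref{flags} gives $\widehat TX(u,\alpha)=\alpha^k(1,\Phi(u))$.

It follows that, for $0\leq\alpha\leq1$, the maps $x\mapsto\widehat Tx$ and $u\mapsto X(u,\alpha)$ are inverse bijections between the stochastic solutions of~\eqref{mlpr} and the solutions in the cube of
\begin{equation}\label{reduced}
u=\alpha^k(1,\Phi(u)).
\end{equation}
This system says that $u_0=\alpha^k$ and $z=\alpha^{2k}\Psi(z,\alpha^{2k})$. By~\eqref{UG}, the first point holds with $T$ formed by the last $d$ rows of $\widehat T$.

For the second point, \eqref{factor} shows that at a solution the kernel of $J_H$ consists of the pairs $(\dot x,\dot\alpha)$ with $\dot x=X_u\widehat T\dot x+X_\alpha\dot\alpha$, where subscripts denote derivatives. The map $(\dot x,\dot\alpha)\mapsto(\widehat T\dot x,\dot\alpha)$ identifies this space with the kernel of the linearization of~\eqref{reduced}. Eliminating $u_0$, cancelling $U$ and substituting $\theta=\alpha^{2k}$ preserve the dimension of the kernel when $\alpha>0$.
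\end{proof}

\begin{cor}\label{cor:examples}
For every $m\geq2$, each of the following occurs for some $n$ and $R$, with $v=e/n$.
\begin{enumerate}
\item The stochastic solution is unique except at one value $\alpha\in(0,1)$, where the solutions form a set isomorphic to a prescribed nonempty compact real algebraic set.
\item The stochastic solution is unique for every $\alpha\in[0,1]$, but no $C^1$ path in $\Sol$ with nonvanishing velocity joins $\alpha=0$ to $\alpha=1$.
\end{enumerate}
\end{cor}

\begin{proof}
\begin{enumerate}
\item Translate the set so that it contains the origin, and write it as $\{g=0\}$ for one polynomial $g$. Apply Theorem~\ref{thm:univ} to
\[
G(z,\theta)=\bigl((1-2\theta)^2+\theta g(z)^2\bigr)z.
\]
\item Take $d=1$ and $G(z,\theta)=\theta z^3+(1-2\theta)^2(z-\theta)$. For each $\theta\in[0,1]$, this is strictly increasing in $z$ and has its zero in $[0,\theta]$, so Theorem~\ref{thm:univ} applies. Any path from $\theta=0$ to $\theta=1$ in the zero set passes through the cusp $(0,\frac12)$, near which $z\geq0$ and $|1-2\theta|=O(z^{3/2})$. On a $C^1$ path, this forces $z'=\theta'=0$ there. Hence $\alpha'=0$, and $x'=0$ because $x$ is a polynomial in $(z,\alpha)$.\qedhere
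\end{enumerate}
\end{proof}

Thus, without the hypothesis of~\cite{BP}, the set $\Sol$ need not be a union of curves, and the path in Theorem~\ref{thm:curve} cannot be required to have nonzero velocity.

\subsection{Singular points close to $\alpha=1/m$}

One extra state moves these examples arbitrarily close to $\alpha=\frac1m$, at the price of a nonuniform but still positive $v$. So the range $[0,\frac1m]$ on which~\cite{BP} proves unconditional smoothness cannot be enlarged.

\begin{lemma}\label{lem:compress}
Let $R\in\R^{n\times n^2}$ and $v>0$ be stochastic, and let $m\geq2$, $\frac1m<a<1$ and $0<\theta_0<1$. There are stochastic $R'\in\R^{(n+1)\times(n+1)^m}$ and $v'>0$, and analytic functions $\mu,\theta$ on $[0,1)$, with the following properties. The function $\mu$ has values in $(0,1)$, and $\theta$ is an increasing bijection of $[0,1)$ with $\theta(a)>\theta_0$. For $\alpha<1$, the stochastic solutions for $(R',v',\alpha)$ are the vectors $(\mu(\alpha),(1-\mu(\alpha))x)$, where $x$ is a stochastic solution for $(R,v,\theta(\alpha))$.
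\end{lemma}

\begin{proof}
Add a state $0$ and put $v'=(1-\varepsilon,\varepsilon v)$ with $0<\varepsilon<1$. Define the column of $R'$ indexed by an $m$-tuple of states as follows. If all its entries are $0$, go to state $0$. If exactly one is nonzero, go to that state. Otherwise, apply $R$ to the first two nonzero entries.

The mass $\mu$ of state $0$ must satisfy $\mu=\alpha\mu^m+(1-\alpha)(1-\varepsilon)$. By convexity, for $\alpha<1$ this equation has exactly one root in $[0,1]$. The root is simple and lies in $(0,1-\varepsilon]$, and implicit differentiation shows that it decreases with $\alpha$. Hence $\beta=1-\mu^m-m\mu^{m-1}(1-\mu)$ is positive and increases with $\alpha$. The remaining equations are
\[
(1-\mu)(1-\alpha m\mu^{m-1})\,x=\alpha\beta Rx^{\otimes2}+(1-\alpha)\varepsilon v,
\]
and the scalar on the left equals $\alpha\beta+(1-\alpha)\varepsilon$. This is the problem for $(R,v,\theta)$ with
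\[
\frac\theta{1-\theta}=\frac{\alpha\beta}{(1-\alpha)\varepsilon},
\]
a quantity that increases from $0$ to $\infty$. Finally, since $a>\frac1m$, the equation $c=ac^m+1-a$ has a root $c\in(0,1)$, and $\mu(a)<c$ for every $\varepsilon$. So $\beta(a)$ is bounded away from zero, and $\theta(a)\to1$ as $\varepsilon\to0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Every multilinear Pagerank problem has a canonical analytic path of stochastic solutions from $\alpha=0$ to $\alpha=1$, although the regularity conjectured in~\cite{BP} can fail badly. The path crosses each level in $(0,1)$ at most $\kappa(m,n)$ times, and this bound is exact even among regular problems. The largest possible number of turning points lies between $\kappa(m,n)-1$ and $(n-1)(m-1)m^{n-1}$, and we have not determined it. We also give no bound on the dimension $n$ in Theorem~\ref{thm:univ}. Finally, our results concern the curve and not a particular algorithm: how to follow it reliably through singular points in floating-point arithmetic is a separate question.

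\end{document}
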